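# Classes of Increasing Positively Homogeneous functions for which the global optimum can be approximated within a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing an Increasing Positively Homogeneous (IPH) function over the unit simplex is NP-hard, so monotonicity alone cannot take the place of convexity. We ask whether monotonicity of the derivatives can. Call an IPH function of degree $\eta>0$ *monotone of order $k$* if, for each $j<k$, its partial derivatives of order $j$ are all increasing or all decreasing.

Suppose that $k\ge2$, $k>\eta$ and $\eta\notin\{2,3,\dots\}$. We show that the minimum over the simplex can then be found within a factor depending only on $\eta$, using polynomially many evaluations and real operations. If also $\eta>1$, every local minimum on every convex subset of the nonnegative orthant is within such a factor of the global one. For all other pairs $(k,\eta)$ with $\eta$ rational, approximation within a certain power of the dimension is NP-hard.

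For $k=2$ and $1<\eta<2$ the exact approximation threshold is $(2-\eta)^{-\eta}$: any better factor requires exponentially many evaluations. For $k=2$ and $0<\eta<1$ the same expression, which then exceeds $0.815$, is the exact threshold for maximization.

# Chapter 1. Introduction

## 1.1 Global optimization problem

Convex minimization is tractable because local information about a convex function bounds it everywhere. A nonconvex function may have local minima that are arbitrarily worse than the global one. This happens already for quadratic forms with nonnegative coefficients on the unit simplex, whose minimization contains the stable set problem [10]. Polynomials of fixed degree do admit an approximation scheme on the simplex [3], but its error is measured against the whole range of the function, which may be far larger than the minimum.

## 1.2 Monotonic analysis

Monotonic analysis uses order as a replacement for convexity [12, 15]. Its basic objects are IPH functions, and the cutting angle method minimizes them over the simplex [1]. Sultanova [13] proved that this problem is NP-hard, as is its approximation to an accuracy given in the input. She noted that the result extends to every degree $\eta>0$, and concluded that the class must be restricted further. We study restrictions that are themselves monotonicity conditions.

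### 1.2.1 Functions with monotone derivatives

Functions with a decreasing gradient are called DR-submodular. If such a function is smooth, nonnegative and increasing, its maximum over a down-closed convex set can be approximated within $1-1/e$ [2], and stationary points achieve $1/2$ [7]. On general convex sets the factor $1/2$ is optimal when only feasible points may be evaluated [20].

Functions with an increasing gradient are called ultramodular [8]. For minimizing their discrete counterparts, guarantees are known in terms of curvature [14]. Curvature compares marginal values at the origin with those elsewhere, so it degenerates for homogeneous functions of degree $\eta\ne1$.

In degree one, a theorem of Choquet and König derives concavity from homogeneity and supermodularity (see [9]). Monotonicity of higher order has been studied by Williamson [18] and, in several variables, by Ressel [11].

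## 1.3 Structure of the paper

Our aim is to determine the orders $k$ and degrees $\eta$ for which monotonicity gives a constant approximation factor. The answer depends on whether the degree is an integer. For example, order $3$ suffices in degree $5/2$, while no order suffices in degree $2$ or $3$ unless P = NP.

Chapter 2 fixes the models of computation and states the known results we use. Chapter 3 defines the classes and proves an inequality that substitutes for convexity. Chapter 4 contains the algorithm, the classification (Theorem 4.2.2) and the exact threshold for $k=2$, $\eta<2$ (Theorem 4.4.1). It also shows that, for non-integer $\eta>1$, no finite order gives an approximation scheme for minimization. Chapter 5 concludes.

# Chapter 2. Complexity of approximation

## 2.1 Models of computation

We write $S=S(x)=\sum_i x_i$ and $\Delta=\{x\in\mathbb R^n_+:S(x)=1\}$. The unit vectors are $e_1,\dots,e_n$. A feasible point $z$ is an *$r$-approximation* if $f(z)\le r\min f$ in a minimization problem, or $f(z)\ge r\max f$ in a maximization problem.

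In the *evaluation model* an algorithm may request the value of $f$ at any point of $\mathbb R^n_+$. It uses exact real operations, including powers. Our algorithms work in this model and are deterministic. Our lower bounds count evaluations only. They hold for large $n$, for randomized algorithms that succeed with probability at least $1/2$, and even if an evaluation also returns the derivatives.

NP-hardness refers to the Turing model, with $\eta$ rational. There $f$ is given by a formula, or by a program that evaluates it at rational points to any requested number of digits in polynomial time.

## 2.2 Known results

Let $\alpha(G)$ be the largest size of a stable set in a graph $G$ with $n$ vertices and edge set $E$.

**(A)** (Motzkin and Straus [10].) For $z\in\mathbb R^n_+$,
$$\sum_i z_i^2+2\sum_{ij\in E}z_iz_j\ge S(z)^2/\alpha(G).$$
Equality holds for the indicator vector of a largest stable set.

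**(B)** (Zuckerman [19].) For every $\varepsilon>0$ it is NP-hard to approximate $\alpha(G)$ within $n^{1-\varepsilon}$.

**(C)** (Valiant and Vazirani [16].) If a randomized polynomial time algorithm finds the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.

**(D)** (Guruswami and Sudan [6].) Let the points of $\mathbb F_q^2$ carry nonnegative integer weights $W_i$, and let $T>(d\sum_iW_i^2)^{1/2}$. All polynomials of degree at most $d$ whose graphs have weight at least $T$ can be listed in time polynomial in $q$ and $\sum_iW_i$.

# Chapter 3. Monotonicity of higher order

## 3.1 The classes and their properties

We use the notation
$$(\eta)_j=\eta(\eta-1)\cdots(\eta-j+1),\qquad D_yf(x)=\langle\nabla f(x),y\rangle,\qquad \sigma=\operatorname{sign}(\eta-1).$$
By an IPH function of degree $\eta>0$ we mean a continuous increasing function $f:\mathbb R^n_+\to\mathbb R_+$ with $f(\lambda x)=\lambda^\eta f(x)$ for $\lambda>0$. Such a function is either identically zero or positive on $\mathbb R^n_{++}$.

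**Definition 3.1.1.** An IPH function of degree $\eta$ belongs to $\mathcal M_k(\eta)$ if it is $C^{k-1}$ on $\mathbb R^n_{++}$ and, for each $j<k$, its partial derivatives of order $j$ are all increasing or all decreasing there.

Thus $\mathcal M_1(\eta)$ is the class of all IPH functions of degree $\eta$, and the classes shrink as $k$ grows.

**Lemma 3.1.2.** *Let $\eta$ be a non-integer.*

*(a) Let $f$ be continuous on $\mathbb R^n_+$, positively homogeneous of degree $\eta$, and $C^k$ on $\mathbb R^n_{++}$. Then $f\in\mathcal M_k(\eta)$ if and only if $\partial^\alpha f/(\eta)_k\ge0$ for all $|\alpha|=k$. In that case $\partial^\beta f/(\eta)_{|\beta|}\ge0$ for all $|\beta|\le k$.*

*(b) Every $f\in\mathcal M_k(\eta)$ is a pointwise limit of members of $\mathcal M_k(\eta)$ that are smooth on $\mathbb R^n_{++}$. If $k\ge2$, then $\sigma\nabla f$ is increasing.*

*Proof.* For $|\beta|=j$, Euler's identity gives
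$$\frac{\partial^\beta f}{(\eta)_j}=\sum_ix_i\frac{\partial_i\partial^\beta f}{(\eta)_{j+1}}.$$
So the sign condition of order $k$ passes to all lower orders, which implies $f\in\mathcal M_k(\eta)$. Conversely, if $f\in\mathcal M_k(\eta)$, its derivatives of order $k$ have a common sign. If this sign is opposite to that of $(\eta)_k$, the same identity gives $f\le0$, so $f=0$. This proves (a).

For (b) take $f_r(x)=\mathbb E f(\xi_1x_1,\dots,\xi_nx_n)$, where the $\xi_i$ are independent and have a smooth density supported in $[1,1+1/r]$. In logarithmic coordinates this is a convolution, so $f_r$ is smooth. It inherits all conditions of Definition 3.1.1. We have $f_r\to f$, and $\nabla f_r\to\nabla f$ if $k\ge2$. By (a), $\sigma\nabla f_r$ is increasing. □

Examples:

1. Sums of functions $\langle a,x\rangle^\eta$ with $a\ge0$ belong to $\mathcal M_k(\eta)$ for all $k$.

2. For integer $\eta$, so do all forms of degree $\eta$ with nonnegative coefficients.

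3. Let $0<\eta<2$, $\eta\ne1$ and $c=2-\eta$. With $u=\max\{s,ct\}$ and $v=\min\{s,ct\}$, put
$$F^*(s,t)=u^\eta+\frac\eta c\,u^{\eta-1}v. \tag{3.1}$$

The third example will be extremal, so we record its properties. Its first derivatives in $u$ and $v$ are positive and coincide when $u=v$. Its second derivatives in $(u,u)$, $(u,v)$ and $(v,v)$ are
$$\eta(\eta-1)u^{\eta-3}(u-v),\qquad \eta(\eta-1)u^{\eta-2}/c,\qquad 0.$$
Hence $F^*$ is $C^2$ on $\mathbb R^2_+\setminus\{0\}$ and belongs to $\mathcal M_2(\eta)$. Moreover, $F^*(s,t)=s^\eta+\eta s^{\eta-1}t$ for $ct\le s$, and $F^*(0,1)=c^\eta$.

## 3.2 A substitute for convexity

An IPH function of degree one is convex exactly when it satisfies the triangle inequality. We weaken only one term of that inequality.

**Definition 3.2.1.** Let $f$ be IPH of degree $\eta\neq1$ and let $p=f^{1/\eta}$. A number $H>0$ is *admissible* for $f$ if, for all $x,y\in\mathbb R^n_+$,
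$$
\begin{aligned}
p(x+y)&\le p(x)+Hp(y)&&\text{when }\eta>1,\\
p(x+y)&\ge p(x)+Hp(y)&&\text{when }\eta<1.
\end{aligned}\tag{3.2}
$$

**Theorem 3.2.2.** *Let $\eta$ be a non-integer with fractional part $\gamma$, and let $k\ge2$ and $k>\eta$. The following numbers are admissible for every $f\in\mathcal M_k(\eta)$, in every dimension:*

*(a) $H=1/(2-\eta)$, if $\eta<2$;*

*(b) $H=(1-\gamma)^{-(\eta-1)/\gamma}$, if $\eta>1$;*

*(c) $H=(j-1)/(j-\eta)$, for any integer $j\ge2$ with $\eta<j\le k/2$.*

*Proof.* By Lemma 3.1.2 we may assume that $f$ is smooth and positive on $\mathbb R^n_{++}$. It is enough to prove $D_yp(x)\le Hp(y)$ for $x,y\in\mathbb R^n_{++}$, with the inequality reversed if $\eta<1$. Integration along $x+ty$ and continuity then give (3.2).

Rescale $x$ and $y$ so that $f(x)=f(y)=1$, and put
$$a=D_yp(x)=D_yf(x)/\eta .$$
We must show that $a\le H$ if $\eta>1$, and $a\ge H$ if $\eta<1$.

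(a) Let $z=x+y$. Euler's identity reads $D_xf(z)+D_yf(z)=\eta f(z)$.

If $1<\eta<2$, the gradient is increasing, so $f$ is convex along nonnegative directions. Therefore
$$f(y)\ge f(z)-D_xf(z),\qquad f(x)\ge f(z)-D_yf(z).$$
Adding $\eta-1$ times the second inequality to the first, we get
$$\eta\ge(2-\eta)D_yf(z)\ge(2-\eta)\eta a.$$

If $\eta<1$, the gradient is decreasing, and
$$
\begin{aligned}
1=f(y)&\le f(z)-D_xf(z)=(1-\eta)f(z)+D_yf(z)\\
&\le(1-\eta)(1+\eta a)+\eta a.
\end{aligned}
$$
This gives $a\ge1/(2-\eta)$.

(b) Denote the stated number by $H(\eta)$. We prove by induction on $\lfloor\eta\rfloor$ that
$$D_yf(x)\le\eta H(\eta)\,f(x)^{1-1/\eta}f(y)^{1/\eta} \tag{3.3}$$
for all smooth homogeneous functions of degree $\eta$ on $\mathbb R^n_{++}$ whose derivatives of orders $0,\dots,\lceil\eta\rceil$ are nonnegative. For $\eta<2$ this is the argument of (a), which used interior points only.

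Let $\eta>2$, normalize as before, and put $b=D_xf(y)/\eta$. With the direction $x$ held fixed, the function $g=D_xf/\eta$ satisfies the hypothesis for degree $\eta-1$. We have
$$g(x)=1,\qquad g(y)=b,\qquad D_yg(x)=(\eta-1)a.$$
So (3.3) for $g$ gives $a\le H(\eta-1)\,b^{1/(\eta-1)}$. Exchanging $x$ and $y$ gives $b\le H(\eta-1)\,a^{1/(\eta-1)}$. Hence
$$\max\{a,b\}\le H(\eta-1)^{(\eta-1)/(\eta-2)}=H(\eta).$$

(c) The function $F(s,t)=f(sx+ty)$ is smooth on $\mathbb R^2_+\setminus\{0\}$. By Lemma 3.1.2, $Q=\partial_s^j\partial_t^jF/(\eta)_{2j}$ is nonnegative. Put
$$I_r=\int_0^\infty Q(1,t)\,t^{j-r-1}\,dt,\qquad h(t)=\partial_s^jF(1,t).$$
Homogeneity gives $h(0)=(\eta)_j$ and $h'(0)=(\eta)_{j+1}a$, as well as $h^{(i)}(t)=O(t^{\eta-j-i})$ for $t\to\infty$. Since $j>\eta$, repeated integration by parts leaves no terms at infinity. For $r=0,1$ it yields
$$(\eta)_{2j}I_r=(-1)^{j-r}(j-r-1)!\,h^{(r)}(0).$$
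Thus $I_0$ is a positive number that depends only on $j$ and $\eta$, and
$$I_1=\frac{j-\eta}{j-1}\,a\,I_0.$$
Exchanging $x$ and $y$ shows that $\int_0^\infty Q(s,1)s^{j-1}ds=I_0$. The substitution $s=1/t$ turns this into $I_\eta=I_0$.

Now apply Hölder's inequality. If $\eta>1$, then $I_1\le I_0^{1-1/\eta}I_\eta^{1/\eta}=I_0$. If $\eta<1$, then $I_\eta\le I_0^{1-\eta}I_1^\eta$, so $I_1\ge I_0$. These are the required bounds on $a$. □

**Corollary 3.2.3.** *Let $H$ be admissible for $f$ and let $K\subset\mathbb R^n_+$ be convex. If $\eta>1$, every local minimizer $x$ of $f$ on $K$ satisfies $f(x)\le H^\eta f(y)$ for all $y\in K$. If $\eta<1$, every local maximizer satisfies $f(x)\ge H^\eta f(y)$ for all $y\in K$.*

*Proof.* For $\eta>1$ and small $\tau>0$,
$$p(x)\le p((1-\tau)x+\tau y)\le(1-\tau)p(x)+\tau Hp(y).$$
For $\eta<1$ both inequalities are reversed. □

Part (c) of the theorem gives $H=1+O(1/k)$ for fixed $\eta$. This rate cannot be improved.

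**Proposition 3.2.4.** *For $\eta$ and $k$ as in Theorem 3.2.2, there is a function in $\mathcal M_k(\eta)$ for which every admissible $H$ satisfies $|H-1|\ge|\eta-1|/(k+2-\eta)$.*

*Proof.* We use the truncated power $g(u)=(1-u)_+^{k+1}$, as in [18]. Let $P$ be the Taylor polynomial of degree $\lfloor\eta\rfloor$ of $g(s)g(t)$ at the origin, and put
$$F(s,t)=\int_0^\infty\big[g(\lambda s)g(\lambda t)-P(\lambda s,\lambda t)\big]\lambda^{-\eta-1}d\lambda .$$
The integral and its derivatives up to order $k$ converge locally uniformly on $\mathbb R^2_+\setminus\{0\}$. The function $F$ is symmetric and homogeneous of degree $\eta$. Its derivatives of order $k$ all have the sign $(-1)^k$, so one of $\pm F$ belongs to $\mathcal M_k(\eta)$.

In terms of the analytically continued beta function,
$$F(1,0)=F(0,1)=B(-\eta,k+2),\qquad F_t(1,0)=-(k+1)B(1-\eta,k+2).$$
Therefore
$$\frac{D_{e_2}p(e_1)}{p(e_2)}=\frac{F_t(1,0)}{\eta F(1,0)}=\frac{k+1}{k+2-\eta}.$$
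Apply (3.2) with $x=e_1$ and $y=te_2$, and let $t\to0$. □

**Remark 3.2.5.** For $1<\eta<2$, homogeneity can be relaxed at the cost of a larger constant. Let $f\in C^1(\mathbb R^n_+)$ be increasing, with increasing gradient, $f(0)=0$ and $D_xf(x)\le\eta f(x)$. The computation in (a), with $z=x+ty$, gives
$$f(ty)+(\eta-1)f(x)\ge(2-\eta)\,t\,D_yf(x).$$
If $x$ is a local minimizer on a convex set containing $y$, then $D_yf(x)\ge D_xf(x)\ge f(x)$. Taking $t=\eta/(2-\eta)$, we obtain $f(x)\le f(ty)\le t^\eta f(y)$.

# Chapter 4. Global optimization problem for the classes $\mathcal M_k(\eta)$

## 4.1 An approximation algorithm

The guarantee of Corollary 3.2.3 can be approached without finding a local optimum. We combine a continuous greedy method, as in [2], with the step rule of Garg and Könemann [5].

**Theorem 4.1.1.** *Let $\eta$ be a non-integer, let $H$ be admissible for $f\in\mathcal M_2(\eta)$, and let $0<\varepsilon<1/2$. Let $K\subset\mathbb R^n_+$ be nonempty, compact and convex. One can find a $(1+\varepsilon)H^\eta$-approximation to $\min_Kf$ if $\eta>1$, and a $(1-\varepsilon)H^\eta$-approximation to $\max_Kf$ if $\eta<1$, in*
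$$O\big(n\varepsilon^{-1}\log(n/\varepsilon)\big)$$
*steps. A step uses $n+1$ evaluations, $O(n)$ operations and one linear optimization over $K$. The implied constants depend only on $\eta$ and $H$.*

*Proof.* If $\eta<1$, then $f$ is subadditive, because its gradient is decreasing. If $\eta>1$, we have (3.2). In both cases $f$ does not depend on $x_i$ when $p(e_i)=0$. Delete these variables and rescale the others, replacing $K$ by its image, so that $p(e_i)=1$ for all $i$. Then $p(x)\ge\max_ix_i$. For $x^0=(1,\dots,1)$ we have $p(x^0)\le\max\{Hn,n^{1/\eta}\}$.

Fix $0<\delta<1/2$ and put $\rho=(1+\delta)^{|\eta-1|}$. Let $x\in\mathbb R^n_{++}$ and $x\le z\le(1+\delta)x$. By monotonicity and homogeneity, $\partial_if(z)$ lies between $\partial_if(x)$ and $(1+\delta)^{\eta-1}\partial_if(x)$. Since $\nabla p=p^{1-\eta}\nabla f/\eta$, it follows that
$$\rho^{-1}\nabla p(x)\le\nabla p(z)\le\rho\nabla p(x). \tag{4.1}$$

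Start from $x=x^0$ and repeat the following.

1. Compute $g_i=[p(x+\delta x_ie_i)-p(x)]/(\delta x_i)$ for all $i$. By (4.1), $\rho^{-1}\nabla p(x)\le g\le\rho\nabla p(x)$.
2. Find $v\in K$ that minimizes $\langle g,v\rangle$ if $\eta>1$, or maximizes it if $\eta<1$.
3. Replace $x$ by $x+\tau v$, where $\tau=\delta\min\{x_i/v_i:v_i>0\}$.

If $v=0$ occurs, return it. It is clearly optimal for $\eta>1$. For $\eta<1$ it forces $Hp(y)\le D_yp(x)=0$ for all $y\in K$, so it is again optimal.

Otherwise stop as soon as $p(x)\ge\Lambda p(x^0)$, where $\Lambda=\delta^{-\max\{1,1/\eta\}}$. Return $z=(x-x^0)/T$, where $T$ is the sum of the step lengths $\tau$. This is a convex combination of points of $K$. Each step multiplies some coordinate by $1+\delta$, and all coordinates stay below $\Lambda p(x^0)$ until the last step. So there are $O(n\delta^{-1}\log(n/\delta))$ steps.

Let $y$ be an optimal point. If $\eta>1$, each step satisfies
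$$p(x+\tau v)-p(x)\le\rho^2\tau\langle g,v\rangle\le\rho^2\tau\langle g,y\rangle\le\rho^3\tau D_yp(x)\le\rho^3\tau Hp(y).$$
Summing over the steps gives $(1-\delta)p(x)\le\rho^3THp(y)$ for the final $x$. Hence
$$p(z)\le p(x)/T\le\rho^3Hp(y)/(1-\delta).$$

If $\eta<1$, the reversed chain gives $p(x)\ge\rho^{-3}THp(y)$. By subadditivity, $f(x-x^0)\ge f(x)-f(x^0)\ge(1-\delta)f(x)$. Hence $f(z)\ge(1-\delta)\rho^{-3\eta}H^\eta f(y)$.

It remains to take $\delta$ to be a small multiple of $\varepsilon$. □

## 4.2 Reduction from the stable set problem

**Theorem 4.2.1.** *Let $\eta>0$ be rational. Suppose that $k=1$, or $k\le\eta$, or $\eta\in\{2,3,\dots\}$. Then for every sufficiently small $\varepsilon>0$ it is NP-hard to approximate $\min_\Delta f$ for $f\in\mathcal M_k(\eta)$ within $n^{\min\{1,\eta/2\}-\varepsilon}$.*

*Proof.* If $\eta<2$, then $k=1$. Raise the quadratic form in (A) to the power $\eta/2$. The result is IPH and has minimum $\alpha(G)^{-\eta/2}$, so (B) applies.

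Let $\eta\ge2$, put $h(s,t)=st\,(s+t)^{\eta-2}$, and define
$$f(x)=\sum_ix_i^\eta+2^{3-\eta}\sum_{ij\in E}h(x_i,x_j).$$
For integer $\eta$, Example 2 shows that $f\in\mathcal M_k(\eta)$ for all $k$. For non-integer $\eta$ it is enough to treat $2\le k<\eta$. If $a+b=k$, then $\partial_s^a\partial_t^bh$ equals the positive number $(\eta-2)_{k-2}(s+t)^{\eta-k-2}$ multiplied by
$$(\eta-k)\big[(\eta-k-1)st+(s+t)(at+bs)\big]+ab(s+t)^2 .$$
This is nonnegative, because $\eta>k$ and $(s+t)(at+bs)\ge st$. So $f\in\mathcal M_k(\eta)$ by Lemma 3.1.2.

For $x\in\Delta$ put $z_i=x_i^{\eta/2}$. Then $h(x_i,x_j)\ge2^{\eta-2}z_iz_j$ and $S(z)\ge n^{1-\eta/2}$. Using (A) for the lower bound, and the uniform distribution on a largest stable set for the upper bound, we get
$$n^{2-\eta}/\alpha(G)\le\min_\Delta f\le\alpha(G)^{1-\eta}.$$

Suppose that we have $V$ with $\min f\le V\le n^{1-\varepsilon}\min f$. The number $N=\max\{1,n^{2-\eta}/V\}$ satisfies
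$$n^\varepsilon(\alpha(G)/n)^{\eta-1}\le N\le\alpha(G).$$
If $\alpha(G)\ge n^{1-\varepsilon/\eta}$, then $N\ge n^{\varepsilon/\eta}$. So in every case $\alpha(G)/N\le n^{1-\varepsilon/\eta}$, and (B) applies. □

We can now state the classification.

**Theorem 4.2.2.** *Consider the minimization of $f\in\mathcal M_k(\eta)$ over the unit simplex.*

*(a) Let $k\ge2$, $k>\eta$ and $\eta\notin\{2,3,\dots\}$. Then an approximation within a factor depending only on $\eta$ can be found with $O(n^2\log(2n))$ evaluations and real operations.*

*(b) For every other pair $(k,\eta)$ with $\eta$ rational, there is $c>0$ such that approximation within $n^c$ is NP-hard.*

*Proof.* Part (b) is Theorem 4.2.1. For $\eta>1$, part (a) follows from Theorems 3.2.2 and 4.1.1.

For $\eta=1$ each $\partial_if$ is monotone and homogeneous of degree zero, hence constant. So $f$ is linear and the best vertex is optimal.

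For $\eta<1$, repeated use of (3.2) gives $p(x)\ge H\sum_ix_ip(e_i)$ with $H=1/(2-\eta)$. So the best vertex is a $(2-\eta)^\eta$-approximation. □

## 4.3 Hidden sets

The remaining lower bounds hide a good set of coordinates inside an otherwise symmetric function. This is the symmetry gap method of submodular optimization [17]. Homogeneity creates a difficulty: a homogeneous function of the masses inside and outside the hidden set, with different values on the two parts, reveals that set at the vertices. We therefore cap the contribution of each coordinate.

Fix $\theta,\nu\in(0,1)$. Let $q$ be an integer with $m=\nu q\ge1$. Let $\psi$ be continuous, with
$$0\le\psi(u)\le\min\{u,1/m\}. \tag{4.2}$$
For $A\subset\{1,\dots,n\}$ and $x\neq0$ put $w_A(x)=\sum_{i\in A}\psi(x_i/S)$.

**Definition 4.3.1.** The point $x$ *detects* $A$ if $w_A(x)\ge\theta$.

**Lemma 4.3.2.** *There is $c_0=c_0(\theta,\nu)>0$ with the following property. Let $q=\lfloor c_0n\rfloor$. Suppose that for each $q$-element set $A$ a function $f_A$ agrees with a fixed function $f_\emptyset$ at every point that does not detect $A$. Then finding a point that detects $A$, for all $A$, requires $2^{\Omega(n)}$ evaluations of $f_A$.*

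*Proof.* Put $\delta=\theta^2\nu/5$ and $c_0=4^{-1/\delta}$. A random $q$-set meets a given $q$-set in more than $\delta q$ elements with probability at most $2^q(q/n)^{\delta q}\le2^{-q}$. Greedy selection therefore gives a family of $2^q$ sets of size $q$ whose pairwise intersections have at most $\delta q=\theta^2m/5$ elements.

Suppose that one point detects $J=\lceil2/\theta\rceil\le3/\theta$ members of the family. By (4.2) and inclusion–exclusion,
$$1\ge J\theta-\frac{J^2}{2}\cdot\frac{\theta^2}{5}\ge2-\frac9{10},$$
which is false. So a point detects fewer than $2/\theta$ members.

Fix the random choices of an algorithm that makes at most $Q$ evaluations, and run it on $f_\emptyset$. Its evaluation points and its output together detect fewer than $2(Q+1)/\theta$ members. For every other member $A$, the functions $f_A$ and $f_\emptyset$ agree near all these points. The run on $f_A$ is then the same, and it fails.

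Averaged over the family, the probability of success is at most $2(Q+1)/(\theta2^q)$. □

## 4.4 The exact threshold for monotone gradients

For $0<\eta<2$, $\eta\ne1$, put $R=(2-\eta)^{-\eta}$. By Theorems 3.2.2 and 4.1.1, this factor can be approached on $\mathcal M_2(\eta)$ in polynomially many steps, over any compact convex set. We show that it cannot be beaten even on the simplex.

**Theorem 4.4.1.** *Consider minimization with $1<\eta<2$ and $1\le r<R$, or maximization with $0<\eta<1$ and $R<r\le1$.*

*(a) Finding an $r$-approximation over $\Delta$ for all $f\in\mathcal M_2(\eta)$ requires $2^{\Omega(n)}$ evaluations.*

*(b) If $\eta$ is rational and $f$ is given by a program, no polynomial time algorithm finds an $r$-approximation unless NP = RP.*

*Proof.* We choose a small rational $\varepsilon>0$ and then a large integer $L$. The constants in $O(1/L)$ may depend on $\eta$ and $\varepsilon$, but not on $n$, $m$ or $A$.

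*Step 1. Making $F^*$ symmetric near the ray $t=0$.* Fix a piecewise polynomial $C^2$ function $\varphi:\mathbb R\to[0,1]$ with rational data, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $F^*$ from (3.1), put
$$\chi=\varphi\big(1+L^{-1}\ln(t/s)\big),\qquad U=(s+t)^\eta-F^*,\qquad F=F^*+\chi U.$$
Then $F=(s+t)^\eta$ for $t\le e^{-L}s$, and $F=F^*$ for $t\ge s$.

Both $U$ and $\nabla U$ vanish at $t=0$. So for $s=1$ and $0<t\le1$,
$$U=O(t^2),\quad\nabla U=O(t),\quad\nabla\chi=O\Big(\frac1{Lt}\Big),\quad\nabla^2\chi=O\Big(\frac1{Lt^2}\Big).$$
Consequently, for $j=1,2$, each derivative of $F$ of order $j$ is a convex combination of the corresponding derivatives of $F^*$ and $(s+t)^\eta$, up to an error $O(1/L)(s+t)^{\eta-j}$. For large $L$ this has two consequences.

* Each second derivative $F''$ satisfies $|F''|=O((s+t)^{\eta-2})$ and $\sigma F''\ge-O(1/L)(s+t)^{\eta-2}$.
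* $F_s$ and $F_t$ lie between two positive multiples of $(s+t)^{\eta-1}$ that depend only on $\eta$.

If $\eta>1$, fix an integer $\kappa\ge1$, depending only on $\eta$, with $F_t\le\kappa F_s$. If $\eta<1$, put $\kappa=0$.

*Step 2. A slowly varying cap.* Put $\theta=\varepsilon3^{-L}$, $\nu=\varepsilon2^{-L}$, $m=\nu q$ and
$$\psi(u)=\frac1L\sum_{j=1}^L\frac{u}{1+z_j},\qquad z_j=2^jmu.$$
This function is concave, satisfies (4.2), and has $0\le\psi'\le1$. Since $\sum_jz_j/(1+z_j)^2\le4$, we have
$$0\le\psi(u)-u\psi'(u)\le4u/L,\qquad|u\psi''(u)|\le8/L.$$

Write $u_i=x_i/S$, and let $\delta_{ab}$ be the Kronecker symbol. Direct differentiation gives
$$
\begin{aligned}
\partial_a\big[S\psi(u_i)\big]&=\delta_{ai}\psi'(u_i)+\psi(u_i)-u_i\psi'(u_i),\\
\partial_a\partial_b\big[S\psi(u_i)\big]&=(\delta_{ai}-u_i)(\delta_{bi}-u_i)\,\psi''(u_i)/S.
\end{aligned}
$$
For a set of indices $T$ put $\ell_T=Sw_T$. Summing over $i\in T$ and using $\sum_iu_i=1$, we obtain
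$$
\begin{aligned}
\partial_a\ell_T&=\mathbf 1_T(a)\psi'(u_a)+O(1/L),\\
S\,\partial_a\partial_b\ell_T&=\delta_{ab}\mathbf 1_T(a)\psi''(u_a)+O(1/L).
\end{aligned}\tag{4.3}
$$

*Step 3. The hard functions.* For a set $A$ with complement $B$ define
$$s=\varepsilon S+\ell_B+\kappa(S-\ell_A-\ell_B),\qquad t=\ell_A,\qquad f_A(x)=F(s,t)+\varepsilon S^\eta .$$
The function $f_A$ is homogeneous of degree $\eta$. We claim that $f_A\in\mathcal M_2(\eta)$.

It is enough to check the second derivatives where $S=1$. There $\varepsilon\le s+t\le1+\varepsilon+\kappa$, and
$$
\begin{aligned}
\partial_a\partial_bf_A={}&(\partial_as,\partial_at)\,\nabla^2F\,(\partial_bs,\partial_bt)^{\mathsf T}\\
&+\big(F_s\,\partial_a\partial_bs+F_t\,\partial_a\partial_bt\big)+\varepsilon\eta(\eta-1).
\end{aligned}
$$
By (4.3), the first derivatives of $s$ and $t$ are bounded and are at least $-O(1/L)$. So $\sigma$ times the first term is at least $-O(1/L)$.

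The second term equals
$$\delta_{ab}\,\psi''(u_a)\big[(\mathbf 1_B(a)-\kappa)F_s+\mathbf 1_A(a)F_t\big]+O(1/L).$$
By the choice of $\kappa$, the bracket is nonpositive if $\eta>1$ and nonnegative if $\eta<1$. Also $\psi''\le0$. Therefore
$$\sigma\,\partial_a\partial_bf_A\ge\varepsilon\eta|\eta-1|-O(1/L).$$
For large $L$ this is positive, and Lemma 3.1.2 proves the claim.

*Step 4. The gap.* If $x$ does not detect $A$, then $t<\theta S\le e^{-L}s$, so $F(s,t)=(s+t)^\eta$. The sum $s+t$ does not depend on $A$. Hence $f_A(x)=f_\emptyset(x)$. On $\Delta$ we have $f_\emptyset\ge1$ if $\eta>1$, and $f_\emptyset\le1+2\varepsilon$ if $\eta<1$.

Now let $|A|=q$ and $y=\mathbf 1_A/q$. Since $2^Lm/q=\varepsilon$, at this point $1-\varepsilon\le t\le1$ and $s\le(1+\kappa)\varepsilon$. Thus
$$f_A(y)=F^*(s,t)+\varepsilon=1/R+O(\varepsilon),$$
with a constant depending only on $\eta$.

It follows that, for small enough $\varepsilon$, every $r$-approximation for $f_A$ detects $A$. Lemma 4.3.2 gives (a).

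*Step 5. The Turing model.* We use the list decoding technique of Dobzinski and Vondrák [4]. Given a Boolean formula with $d$ variables, choose a prime $q=O(d)$ with $d\le\theta^2m/5$. Index the $n=q^2$ coordinates by $\mathbb F_q^2$. Regard an assignment as the coefficient vector of a polynomial of degree less than $d$, and associate with it the graph of that polynomial.

For a rational point $x\ne0$ put $N=\lceil2q/\theta\rceil$ and $W_i=\lfloor N\psi(u_i)\rfloor$. A graph detected by $x$ has weight at least $N\theta-q\ge N\theta/2$. On the other hand, $\sum_iW_i\le N$ and
$$d\sum_iW_i^2\le dN^2/m<(N\theta/2)^2.$$
By (D), a list containing all detected graphs can be computed in polynomial time.

Consider the following program. On input $x$ it computes this list. If the list contains the graph $A$ of a satisfying assignment, it returns $f_A(x)$, and otherwise it returns $f_\emptyset(x)$.

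If the formula has exactly one satisfying assignment, with graph $A$, this program evaluates $f_A$. An $r$-approximation then detects $A$, so one further decoding recovers the assignment. By (C), a polynomial time approximation algorithm would imply NP = RP. □

For $0<\eta<1$ the smallest value of $R$ is $0.8151\ldots$, attained near $\eta=0.545$. So homogeneity raises the factor $1-1/e$ for increasing DR-submodular functions above $0.815$. For $1<\eta<2$ the threshold grows from $1$ to infinity, in agreement with the hardness of quadratic forms at $\eta=2$.

## 4.5 Hardness of ε-approximation for every order

Raising the order brings the factor as close to $1$ as we wish. No finite order, however, gives an approximation scheme.

**Theorem 4.5.1.** *Let $\eta$ be a non-integer and $k\ge1$. There is $\varepsilon_0=\varepsilon_0(k,\eta)>0$ such that the following requires $2^{\Omega(n)}$ evaluations on $\mathcal M_k(\eta)$: a $(1+\varepsilon_0)$-approximation to $\min_\Delta f$ if $\eta>1$, and a $(1-\varepsilon_0)$-approximation to $\max_\Delta f$ if $\eta<1$.*

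*Proof.* The classes are nested, so we may assume that $k>\eta$. Fix a smooth function $\omega:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. We use Section 4.3 with $\theta=1/2$ and $\psi(u)=u\,\omega(mu)$.

Let the $\xi_i$ be independent, equal to $1+m$ with probability $1/m$ and to $1$ otherwise. Put
$$f_\emptyset(x)=\mathbb E\langle\xi,x\rangle^\eta,\qquad f_A=f_\emptyset-\sigma\lambda S^\eta\big(1-\omega(w_A)\big).$$
These functions agree wherever $A$ is not detected. We show that $f_A\in\mathcal M_k(\eta)$ for some $\lambda\in(0,1)$ depending only on $k$ and $\eta$.

Let $S(x)=1$. Call an index $i$ *light* if $x_i\le1/m$. For a multi-index $\beta$ put
$$\mu(\beta)=\prod_{i\text{ light},\ \beta_i\ge1}m^{\beta_i-1}.$$

Let $|\alpha|=k$, and consider the event that $\xi_i=1+m$ for all light $i$ with $\alpha_i\ge1$. Conditionally on this event, the mean of $\langle\xi,x\rangle$ is at most $k+2$. Restricting to the event and applying Jensen's inequality to the negative power, we get
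$$\frac{\partial^\alpha f_\emptyset(x)}{(\eta)_k}=\mathbb E\big[\xi^\alpha\langle\xi,x\rangle^{\eta-k}\big]\ge(k+2)^{\eta-k}\mu(\alpha). \tag{4.4}$$

Next regard $\psi(u/S)$ as a function of two independent variables. At $S=1$, its derivative $\partial_u^a\partial_S^b$ vanishes for $u>1/m$. For $u\le1/m$ it is $O(m^{a-1})$ if $a\ge1$, and $O(u)$ if $a=0$. Summing over the coordinates gives $\partial^\beta w_A=O(\mu(\beta))$ for $|\beta|\le k$.

Since $\mu(\beta)\mu(\beta')\le\mu(\beta+\beta')$, the chain and product rules give
$$\partial^\alpha\big[S^\eta(1-\omega(w_A))\big]=O(\mu(\alpha)),$$
with a constant depending only on $k$ and $\eta$. By (4.4) and Lemma 3.1.2, $f_A\in\mathcal M_k(\eta)$ for small $\lambda$.

Finally let $y=\mathbf 1_A/q$. The variable $\langle\xi,y\rangle-1$ is $\nu$ times a binomial variable with parameters $q$ and $1/m$. It has mean $1$, variance at most $\nu$ and exponential moment at most $e^2$. So we can fix $\nu\le1/2$, independently of $q$, with $|f_\emptyset(y)-2^\eta|\le\lambda/2$. As $w_A(y)=1$, this gives
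$$\sigma\,(f_A(y)-2^\eta)\le-\lambda/2 .$$
On the other hand, Jensen's inequality gives $\sigma(f_\emptyset-2^\eta)\ge0$ on $\Delta$. So for small $\varepsilon_0$ every approximate solution detects $A$, and Lemma 4.3.2 applies. □

# Chapter 5. Conclusion

We have answered the closing question of [13] for restrictions that require the derivatives of an IPH function to be monotone. On the unit simplex, the minimum can be approximated within a constant factor when the order of monotonicity is at least $2$ and exceeds the degree, provided the degree is not one of $2,3,\dots$. For all other orders and rational degrees this is NP-hard.

For monotone gradients and $0<\eta<2$, $\eta\ne1$, the factor $(2-\eta)^{-\eta}$ is the exact threshold, for minimization when $\eta>1$ and for maximization when $\eta<1$. Every local optimum achieves it, and no method with subexponentially many evaluations improves on it by a fixed amount.

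The exact threshold for orders $k\ge3$ remains open. For non-integer $\eta>1$ and $k>\eta$ we have shown that it is finite, strictly greater than $1$, and at most $1+O(1/k)$ for fixed $\eta$. Proposition 3.2.4 shows that this rate is right for the inequality (3.2), but algorithms that use higher derivatives might do better.
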